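\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}{Algorithm}
\newcommand{\mbe}{\mathbb{E}}
\newcommand{\mbp}{\mathbb{P}}
\newcommand{\kl}{\mathrm{KL}}
\newcommand{\mrd}{\mathrm{d}}
\newcommand{\yobs}{y^*}
\newcommand{\MM}{\mathfrak{M}}
\newcommand{\mm}{\mathfrak{m}}

\title{Near-optimal likelihood-free variational Bayes and posterior sampling
for mixing, analytic state-space models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Standard variational Bayes (VB) and pseudo-marginal methods based on a particle filter spend order $T^2$ simulator calls per iteration on a series of length $T$. We determine, up to logarithmic factors, how many calls are needed when the latent process can only be simulated, without transition densities, derivatives or common random numbers. We assume a parameter cube of fixed dimension, a prior bounded below, a strong mixing condition with bounded weights, and a uniformly analytic log-likelihood per observation. The answer depends on a width $w$ of the likelihood, which is $O(T^{-1/2})$ in regular models. An algorithm that does not know $w$ samples the posterior with total variation error $\varepsilon$ using $T^2w^2\,\mathrm{polylog}(T/\varepsilon)$ calls on average. With a further factor $\varepsilon^{-2}$, it gives an explicit approximation of the VB objective that holds for all variational families at once. The total cost is thus nearly linear in $T$ for regular models. Conversely, when $Tw$ exceeds a multiple of $\log T$, order $T^2w^2/\log^2T$ calls are needed in the worst case over simulators with the given likelihood, and exact sampling needs $T^2$ calls.
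\end{abstract}

\section{Introduction}

We study Bayesian inference for the parameter $\theta$ of a state-space model whose dynamics are given by a simulator. The likelihood $p(\yobs|\theta)$ of the data $\yobs=(y^*_1,\dots,y^*_T)$ is intractable, but a particle filter estimates it without bias. This estimate drives particle Markov chain Monte Carlo \cite{ADH} and the VB with intractable likelihood (VBIL) method of Tran, Nott and Kohn \cite{TNK}. Its logarithm is biased. He, Xu and Wang \cite{HXW} removed the bias from the VB gradient by multilevel Monte Carlo (MLMC). They treat likelihood estimators that are sample means, and they leave particle filters outside their framework.

The main obstacle for long series is cost. With $N$ particles, the bias and the variance of the log-likelihood estimate are both of order $T/N$ \cite{BDD}. One therefore takes $N$ proportional to $T$ \cite{DPDK}, and each iteration costs order $T^2$ simulations. Feeding independent filters of this size to an MLMC estimator does not lower that cost. Known improvements use more than a simulator. Correlated and block pseudo-marginal methods \cite{DDP,TKQV} control the underlying random numbers, and the cost reported in \cite{DDP} is about $T^{3/2}$ for random effects. Methods based on backward sampling \cite{KLSV,YAD} have linear or nearly linear cost, but they evaluate transition densities.

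We show that nearly linear cost is possible with a simulator alone, and we identify what governs the cost in general. Let $D(\theta)$ be the amount by which the log-likelihood at $\theta$ falls short of its maximum. Define the \emph{width} of the likelihood by
\[
w=\max_{\theta,\theta'}\frac{|\theta-\theta'|}{1+D(\theta)+D(\theta')}.
\]
Under the mixing and analyticity conditions of Definition~\ref{def:class}, and in fixed dimension, $T^2w^2$ calls suffice up to logarithmic factors. This holds for VB at a fixed accuracy (Theorem~\ref{thm:vb}). It also holds for posterior sampling, where the dependence on the accuracy is polylogarithmic (Theorem~\ref{thm:sample}). We do not assume identifiability, concavity or a correctly specified model. Regular models have $w=O(T^{-1/2})$, so their total cost is $T\,\mathrm{polylog}\,T$. We know of no earlier guarantee of this order for a simulator alone. A version for one accept/reject step of a Markov chain has constants that do not otherwise depend on the dimension (Theorem~\ref{thm:barker}).

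Theorem~\ref{thm:lower} gives a lower bound that matches up to logarithmic factors, in the worst case over simulators with a given likelihood. It also shows that an algorithm which simulates only within distance $O(w)$ of the mode needs order $T^2/\log^2T$ calls. Theorem~\ref{thm:exact} shows that exact sampling and estimation of the marginal likelihood stay quadratic, and gives a corresponding bound for exactly unbiased VB gradients. In regular models, accepting a very small bias thus saves a factor of almost $T$.

Our algorithm simulates on a Chebyshev grid spread over the whole parameter space and interpolates. The noise in the interpolant is large, but it varies slowly with $\theta$. It therefore almost cancels between points in the bulk of the posterior. The closest precedents are the Monte Carlo profiles of Ionides et al.\ \cite{IBPSK} and the metamodel of Park \cite{Park}, which smooth noisy log-likelihood estimates over a range of parameters. Using wide designs to exploit smoothness goes back to stochastic approximation \cite{Fabian,PT}. Smoothing does not remove the bias of order $T/N$. For that we combine fixed-lag windows \cite{OCDM} with Taylor estimators of the logarithm \cite{BCG,CCS}. The sampler uses the Poisson estimator of \cite{BPRF}. A cost quadratic in the step length also appears in minibatch Metropolis--Hastings \cite{ZCD}, where the likelihood terms are available exactly.

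Section~\ref{sec:model} sets out the model and the assumptions. Section~\ref{sec:sur} constructs the surrogate log-likelihood. Sections~\ref{sec:vb} and~\ref{sec:rej} apply it to VB and to sampling. Section~\ref{sec:lower} proves the lower bounds, Section~\ref{sec:ex} gives examples, and Section~\ref{sec:con} discusses the limitations.

\section{Variational Bayes for state-space models}\label{sec:model}

Let $\Theta=[-1,1]^d$ and $T\ge2$, and let $|\cdot|$ denote the maximum norm. Given $\theta\in\Theta$, the latent chain starts at a fixed point $X_0=x_0$ of a measurable space $\mathcal X$ and has transition kernels $M_t^\theta$. The observation $y_t^*$ enters through a weight $g_t^\theta:\mathcal X\to[0,1]$. This is an observation density or an approximate Bayesian computation (ABC) kernel, divided by a known constant. All objects are jointly measurable, and the data are fixed. The likelihood and the posterior are
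\[
p(\yobs|\theta)=e^{\ell(\theta)}=\mbe\Big[\prod_{t=1}^Tg_t^\theta(X_t)\Big],
\qquad
\pi(\theta)=\frac{p(\theta)e^{\ell(\theta)}}{p(\yobs)} .
\]
VB minimizes the Kullback--Leibler divergence $\kl(q\|\pi)$ over a family of densities $q$ on $\Theta$. Equivalently, it maximizes the evidence lower bound (ELBO) $\mbe_q[\ell(\theta)+\log p(\theta)-\log q(\theta)]$.

A \emph{simulator call} takes $(t,\theta,x)$ and returns a fresh draw $x'\sim M_t^\theta(x,\cdot)$ together with $g_t^\theta(x')$. An algorithm knows $T$, $d$, $x_0$, the prior and the constant $\kappa$ below. It may randomize and choose its calls adaptively, and it must stop with probability one. Its \emph{cost} is the number of calls. Computations with an explicit polynomial, such as maximizing it, are not counted.

\begin{definition}\label{def:class}
For $\kappa\ge1$, let $\MM(\kappa)$ be the class of models with the following properties.
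\begin{enumerate}
\item[(A1)] For all $t,\theta,x,x'$, we have $M_t^\theta(x,\cdot)\le\kappa M_t^\theta(x',\cdot)$ and $\int g_t^\theta\,\mrd M_t^\theta(x,\cdot)\ge1/\kappa$.
\item[(A2)] The function $\ell$ extends holomorphically to $U_\kappa=\{z\in\mathbb C^d:\mathrm{dist}(z,\Theta)<1/\kappa\}$, and $|\ell|\le\kappa T$ there.
\item[(A3)] The prior density satisfies $p(\theta)\ge2^{-d}/\kappa$ on $\Theta$.
\end{enumerate}
\end{definition}

Condition (A1) is a strong mixing condition of the usual kind in filtering theory \cite{DG}. It allows the weights to vanish. Lemma~\ref{lem:analytic} reduces (A2) to a condition on a single transition. Throughout, $C$ and $c$ are positive constants that depend only on $\kappa$ and $d$.

For a continuous function $f$ on $\Theta$, put
\[
D_f=\max f-f,\qquad
w(f)=\max_{\theta,\theta'\in\Theta}\frac{|\theta-\theta'|}{1+D_f(\theta)+D_f(\theta')}\le2 .
\]
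We write $D=D_\ell$ and $w=w(\ell)$, and we let $\theta^*$ be a maximizer of $\ell$. Since $-\kappa T\le\ell\le0$, we have $w\ge1/(2\kappa T)$. Since $\sqrt D\le(1+D)/2$, for any $c_0>0$,
\begin{equation}\label{eq:regular}
D(\theta)\ge c_0T|\theta-\theta^*|^2\ \text{ on }\Theta
\quad\Longrightarrow\quad w\le(c_0T)^{-1/2}.
\end{equation}
We call models \emph{regular} when this growth condition holds with $c_0$ independent of $T$.

Cauchy's estimate gives $|\partial_j\ell|\le\kappa^2T$. Integrating over $\{\theta\in\Theta:|\theta-\theta^*|\le1/T\}$ therefore gives
\begin{equation}\label{eq:volume}
\log p(\yobs)\ge\max\ell-H_\kappa,\qquad H_\kappa=d\log(2T)+\log\kappa+d\kappa^2 .
\end{equation}

We next record two standard consequences of (A1). Fix $\theta$ and drop it from the notation. For $s\le t$, let $h_{s,t}(x)=\mbe[\prod_{u=s+1}^tg_u(X_u)|X_s=x]$. By (A1), $h_{s,t}(x)\le\kappa h_{s,t}(x')$ and $h_{s-1,t}\ge\kappa^{-1}\inf h_{s,t}$. Hence these functions are positive, and
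\begin{equation}\label{eq:h}
h_{s,t}(x)\le\kappa^2h_{s-1,t}(x')\qquad\text{for all }x,x'.
\end{equation}
Also, the Markov kernels
\begin{equation}\label{eq:P}
P_{s,t}(x,\mrd x')=\frac{M_s(x,\mrd x')g_s(x')h_{s,t}(x')}{h_{s-1,t}(x)}
\end{equation}
satisfy $P_{s,t}(x,\cdot)\ge\kappa^{-2}P_{s,t}(x_0,\cdot)$. They therefore contract the oscillation of a function by the factor $\rho=1-\kappa^{-2}$. The same holds for the total variation norm $\|\cdot\|$ of a complex measure of mass zero.

Results like the next lemma are known for entropy rates of hidden Markov models \cite{HM,TD}. We give a short proof for a fixed data sequence.

\begin{lemma}\label{lem:analytic}
Assume \textup{(A1)}, and suppose that $M_t^\theta(x,\mrd x')g_t^\theta(x')=k_t(\theta;x,x')\mu_t(\mrd x')$ for $\sigma$-finite measures $\mu_t$. If $k_t(\cdot\,;x,x')$ is holomorphic on $U_\kappa$ and
\[
\int\sup_{z\in U_\kappa}|k_t(z;x,x')|\,\mu_t(\mrd x')\le\kappa\qquad\text{for all }t,x,
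\]
then \textup{(A2)} holds with $12\kappa^6$ in place of $\kappa$.
\end{lemma}

\begin{proof}
Integrating $\prod_tk_t(z;x_{t-1},x_t)$ gives a holomorphic extension $Z(z)$ of the likelihood. Fix $\theta\in\Theta$ and $z$ with $|z-\theta|<1/(12\kappa^6)$. With $h$ and $P$ evaluated at $\theta$, put
\[
E_t(x,\mrd x')=\big[k_t(z;x,x')-k_t(\theta;x,x')\big]\frac{h_{t,T}(x')}{h_{t-1,T}(x)}\,\mu_t(\mrd x').
\]
The Schwarz lemma and \eqref{eq:h} give $\|E_t(x,\cdot)\|\le2\kappa^4|z-\theta|\le\delta:=(1-\rho)/6$.

Let $\alpha_0=\beta_0$ be the point mass at $x_0$, and define
\[
\beta_t=\beta_{t-1}P_{t,T},\qquad r_t=1+\alpha_{t-1}E_t1,\qquad
\alpha_t=\alpha_{t-1}(P_{t,T}+E_t)/r_t .
\]
The measures $\alpha_t$ and $\beta_t$ have mass one. If $\|\alpha_{t-1}-\beta_{t-1}\|\le1$, then $|r_t-1|\le2\delta\le1/3$ and
\[
\|\alpha_t-\beta_t\|
=\frac{\|(\alpha_{t-1}-\beta_{t-1})P_{t,T}+\alpha_{t-1}E_t-(r_t-1)\beta_t\|}{|r_t|}
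\le\frac{\rho+4\delta}{1-2\delta}=1 .
\]
By induction, $|r_t-1|\le1/3$ for all $t$. Now $Z(z)=Z(\theta)\prod_tr_t$. So $Z$ has no zero on the convex set $U_{12\kappa^6}$, and its holomorphic logarithm has modulus at most $|\ell(\theta)|+T\le(1+\log\kappa)T$.
\end{proof}

\section{A nearly unbiased surrogate for the log-likelihood}\label{sec:sur}

\subsection{Estimation at a single parameter value}

We first construct a bounded estimator of $\ell(\theta)/T$ whose cost does not depend on $T$. A bootstrap particle filter with $N$ particles, started from $x_0$ at time $s$, proceeds as follows. At each time $u>s$ it selects $N$ ancestors independently, in proportion to the current weights, and moves each of them by one simulator call. The product of the mean weights at times $s+1,\dots,u$ is its estimate $\hat h_u$ of $h_{s,u}(x_0)$. We set $\hat h_s=1$. If all weights vanish, all later estimates are zero.

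\begin{algo}[the estimator $Y(\theta)$ of order $n$]\label{alg:Y}\leavevmode
\begin{enumerate}
\item Draw $t$ uniformly from $\{1,\dots,T\}$, and set $s=\max(0,t-1-n)$.
\item Run $2n$ independent filters with $n^2$ particles from $x_0$ at time $s$. Let $A_i$ and $A_i'$ be the values of $\hat h_{t-1}$ and $\hat h_t$ in run $i$.
\item Set $\tau=4\max_{n<i\le2n}A_i$. Return $Y(\theta)=0$ if $\tau=0$. Otherwise return
\[
Y(\theta)=\sum_{k=1}^n\frac1k\left[\prod_{i=1}^k\Big(1-\frac{A_i}{\tau}\Big)_+-\prod_{i=1}^k\Big(1-\frac{A_i'}{\tau}\Big)_+\right].
\]
\end{enumerate}
\end{algo}

\begin{lemma}\label{lem:Y}
Algorithm~\ref{alg:Y} makes at most $4n^4$ calls, and $|Y(\theta)|\le b:=1+\log(n+1)$. Under \textup{(A1)}, there are $c>0$ and $n_0$, depending only on $\kappa$, such that for $n\ge n_0$,
\[
|\mbe[Y(\theta)]-\ell(\theta)/T|\le e^{-cn}.
\]
\end{lemma}

\begin{proof}
The first two claims are immediate. For the third, condition on $t$. Put $a=h_{s,t-1}(x_0)$ and $a'=h_{s,t}(x_0)$. Also put $p_t=h_{0,t}(x_0)/h_{0,t-1}(x_0)$, so that $\ell=\sum_t\log p_t$. By \eqref{eq:P},
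\[
h_{s,t}/h_{s,t-1}=P_{s+1,t-1}\cdots P_{t-1,t-1}\,h_{t-1,t}.
\]
This function takes values in $[1/\kappa,1]$ and has oscillation at most $\rho^{t-1-s}$. The number $p_t$ is an average of its values, and $p_t=a'/a$ if $s=0$. Hence
\begin{equation}\label{eq:lag}
1/\kappa\le a'/a\le1,\qquad|\log(a'/a)-\log p_t|\le\kappa\rho^n .
\end{equation}

Consider one filter, with $N=n^2$ and particles $x_u^1,\dots,x_u^N$ at time $u$. Let
\[
V_s=a',\qquad V_u=\frac{\hat h_{u-1}}N\sum_{j=1}^Ng_u(x_u^j)h_{u,t}(x_u^j)\quad(s<u\le t),
\]
so that $V_t=A'$. Given the past, and when $V_{u-1}>0$, the ratio $V_u/V_{u-1}$ is an average of $N$ iid variables of mean one. By \eqref{eq:h}, these variables lie in $[0,\kappa^2]$. The inequality $x^k\le e^{k(x-1)}$ and Hoeffding's lemma bound the conditional $k$th moment of the ratio by $\exp(k^2\kappa^4/(8N))$. There are at most $2n$ steps. So for real $k\ge1$,
\[
\mbe[A']=a',\qquad\mbe[(A'/a')^k]\le\exp\big(k^2\kappa^4/(4n)\big).
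\]
The same argument, with $t-1$ as the final time, applies to $A$ and $a$. Take $k=n/\kappa^4$ in Markov's inequality and $k=2$ in Chebyshev's inequality. For large $n$ this gives
\[
\mbe[A1_{\{A>2a\}}]\le ae^{-cn},\qquad
\mbe[A'1_{\{A'>2a'\}}]\le a'e^{-cn},\qquad
\mbp(A<a/2)\le\tfrac12 .
\]
It follows that $2a\le\tau\le8a$, except with probability at most $2^{-n}+ne^{-cn}$.

Condition on such a value of $\tau$, which is independent of the first $n$ runs. Since $\tau\ge2a\ge2a'$,
\[
v:=\mbe[\min(A/\tau,1)]=\frac a\tau\big(1-O(e^{-cn})\big),\qquad
v':=\mbe[\min(A'/\tau,1)]=\frac{a'}\tau\big(1-O(e^{-cn})\big).
\]
Both numbers are at least $1/(16\kappa)$ for large $n$. After decreasing $c$, the conditional mean of $Y(\theta)$ is thus
\[
\sum_{k=1}^n\frac{(1-v)^k-(1-v')^k}{k}=\log\frac{v'}v+O(e^{-cn})=\log\frac{a'}a+O(e^{-cn}).
\]
For the other values of $\tau$, use $|Y(\theta)-\log(a'/a)|\le b+\log\kappa$. Finally apply \eqref{eq:lag}, average over $t$, and decrease $c$ once more.
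\end{proof}

\subsection{Interpolation in the parameter}

From now on $\varepsilon\in(0,1/2]$ is the target accuracy, and
\begin{equation}\label{eq:n}
n=\lceil C_0\log(T/\varepsilon)\rceil,\qquad
\eta=\Big(\frac{\varepsilon}{Tn}\Big)^4,\qquad
s_m=\frac{Tn^3}{\sqrt m}.
\end{equation}
The constant $C_0$ depends only on $\kappa$ and $d$. It is taken large enough for the finitely many requirements below.

Consider the Chebyshev grid $\{\cos(j\pi/n):0\le j\le n\}^d$. At each grid point, average $m$ independent copies of $TY$. Let $\hat\ell_m$ be the polynomial of degree at most $n$ in each variable that interpolates these averages. Its mean $\bar\ell=\mbe[\hat\ell_m]$ does not depend on $m$.

\begin{theorem}\label{thm:sur}
Assume \textup{(A1)} and \textup{(A2)}. Computing $\hat\ell_m$ takes at most $Cmn^{d+4}$ calls. On $\Theta$ we have $|\hat\ell_m-\ell|\le Tn/2$ and $|\bar\ell-\ell|\le\eta/2$. With probability at least $1-\eta$, the function $\hat\ell_m-\bar\ell$ is $s_m$-Lipschitz on $\Theta$. In that case $\xi=\hat\ell_m-\ell$ satisfies
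\begin{equation}\label{eq:lip}
|\xi(\theta)-\xi(\theta')|\le s_m|\theta-\theta'|+\eta\qquad\text{for all }\theta,\theta'\in\Theta .
\end{equation}
\end{theorem}

\begin{proof}
The cost follows from Lemma~\ref{lem:Y}. We use two facts about interpolation at these points in one variable \cite[Theorems 8.2 and 15.2]{Tref}. First, the interpolation operator has norm at most $b$ for the supremum norm. Second, suppose that a function is holomorphic and bounded by $B$ inside the ellipse with foci $\pm1$ and semiaxis sum $r>1$. Then its interpolation error is at most $4Br^{-n}/(r-1)$.

Let $I_j$ denote interpolation in the $j$th variable. We have
\[
\ell-I_1\cdots I_d\ell=\sum_{j=1}^dI_1\cdots I_{j-1}(\ell-I_j\ell).
\]
By (A2) and Lemma~\ref{lem:Y}, it follows that $|\bar\ell-\ell|\le Cb^dTe^{-cn}\le\eta/2$ for large $C_0$. Also, $|\hat\ell_m-\ell|\le T(b^{d+1}+\kappa)\le Tn/2$.

By Hoeffding's inequality, all the averages are within $Tb\sqrt{2n/m}$ of their means, except with probability at most $2(n+1)^de^{-n}\le\eta$. When they are, $|\hat\ell_m-\bar\ell|\le Tb^{d+1}\sqrt{2n/m}$ on $\Theta$. Markov's polynomial inequality states that $\max|f'|\le n^2\max|f|$ on $[-1,1]$ if $f$ has degree at most $n$. Applying it in each variable bounds the Lipschitz constant by $dn^2Tb^{d+1}\sqrt{2n/m}$. This is at most $s_m$ for large $C_0$.
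\end{proof}

\section{Variational Bayes with the surrogate}\label{sec:vb}

The surrogate is accurate enough once $s_mw$ is small. The width $w$ is unknown, but the next lemma lets us replace it by the width of the surrogate.

\begin{lemma}\label{lem:width}
Let $f$ and $\tilde f$ be continuous on $\Theta$, and let $\theta_f$ maximize $f$. Suppose that $\xi=\tilde f-f$ satisfies \eqref{eq:lip} and that $s_mw(f)+\eta\le\gamma\le1/4$. Then
\[
|\xi(\theta)-\xi(\theta_f)|\le\gamma\,(1+D_f(\theta))\quad\text{on }\Theta,\qquad w(\tilde f)\le2w(f).
\]
\end{lemma}

\begin{proof}
The first claim follows from $|\theta-\theta_f|\le w(f)(1+D_f(\theta))$. It implies
\[
D_{\tilde f}(\theta)\ge\tilde f(\theta_f)-\tilde f(\theta)\ge\tfrac34D_f(\theta)-\tfrac14 .
\]
Hence $1+D_{\tilde f}(\theta)+D_{\tilde f}(\theta')\ge\frac12(1+D_f(\theta)+D_f(\theta'))$, which gives the second claim.
\end{proof}

\begin{algo}[adaptive surrogate with tolerance $\gamma$]\label{alg:adapt}
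For $m=1,4,16,\dots$, compute $\hat\ell_m$ from fresh simulations. Stop at the first $m$ with $s_mw(\hat\ell_m)\le\gamma/4$. Return this $m$, the polynomial $\hat\ell=\hat\ell_m$, a maximizer $\hat\theta$ of $\hat\ell$, and the density $\hat\pi(\theta)\propto p(\theta)e^{\hat\ell(\theta)}$.
\end{algo}

\begin{lemma}\label{lem:adapt}
Let the model belong to $\MM(\kappa)$, and let $\varepsilon/(8n)\le\gamma\le1/4$. The returned value of $m$ satisfies $\mbe[m]\le CT^2w^2n^6/\gamma^2$, and the expected cost is at most $CT^2w^2n^{d+10}/\gamma^2$. There is an event $\mathcal G$ of probability at least $1-\varepsilon/4$ on which $\xi=\hat\ell-\ell$ satisfies, for all $\theta\in\Theta$,
\begin{equation}\label{eq:cone}
|\xi(\theta)-\xi(\hat\theta)|\le\frac\gamma2\big(1+D_{\hat\ell}(\theta)\big),\qquad
|\xi(\theta)-\xi(\theta^*)|\le\gamma\big(1+D(\theta)\big).
\end{equation}
\end{lemma}

\begin{proof}
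Widths are at most $2$, so the algorithm has stopped by the time $s_m\le\gamma/8$. Thus $m\le256T^2n^6/\gamma^2$ always, and there are at most $n$ rounds if $C_0$ is large. Let $\mathcal G$ be the event that \eqref{eq:lip} holds in every round. Then $\mbp(\mathcal G^c)\le n\eta\le\varepsilon/(4T^2)$. Note also that $\eta\le\gamma/4$.

Suppose that $\mathcal G$ occurs. In the last round, $s_mw(\hat\ell)+\eta\le\gamma/2$. Lemma~\ref{lem:width} with $(f,\tilde f)=(\hat\ell,\ell)$ gives the first bound in \eqref{eq:cone}, together with $w\le2w(\hat\ell)$. Hence $s_mw+\eta\le\gamma$, and the lemma with $(f,\tilde f)=(\ell,\hat\ell)$ gives the second bound.

In any round with $s_mw\le\gamma/8$, the lemma gives $w(\hat\ell_m)\le2w$, and the algorithm stops. So $m\le\max(1,256T^2w^2n^6/\gamma^2)$ on $\mathcal G$. The event $\mathcal G^c$ contributes at most $64n^6/\gamma^2$ to $\mbe[m]$. Since $Tw\ge1/(2\kappa)$, the bound on $\mbe[m]$ follows. The sample sizes of all rounds add up to at most $4m/3$, which gives the cost.
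\end{proof}

\begin{theorem}\label{thm:vb}
Let the model belong to $\MM(\kappa)$, let $0<\varepsilon\le1/2$, and run Algorithm~\ref{alg:adapt} with $\gamma=\varepsilon/n$. The expected number of calls is at most
\[
C\varepsilon^{-2}\,T^2w^2\log^{d+12}(T/\varepsilon).
\]
With probability at least $1-\varepsilon$, every density $q$ with $\kl(q\|\pi)<\infty$ satisfies
\begin{equation}\label{eq:kl}
|\kl(q\|\hat\pi)-\kl(q\|\pi)|\le\varepsilon\,\big(1+\kl(q\|\pi)\big).
\end{equation}
On this event, let $\hat q$ maximize the explicit objective $\mbe_q[\hat\ell(\theta)+\log p(\theta)-\log q(\theta)]$ over any family $\mathcal Q$, and let $K=\inf_{q\in\mathcal Q}\kl(q\|\pi)$. Then $\kl(\hat q\|\pi)\le K+4\varepsilon(1+K)$.
\end{theorem}

\begin{proof}
The cost follows from Lemma~\ref{lem:adapt}. On $\mathcal G$, the function $\xi_0=\xi-\xi(\theta^*)$ satisfies $|\xi_0|\le\gamma(1+D)$, and
\[
\kl(q\|\hat\pi)-\kl(q\|\pi)=\log\mbe_\pi[e^{\xi_0}]-\mbe_q[\xi_0].
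\]
By \eqref{eq:volume}, $\mbe_\pi[e^D]=e^{\max\ell}/p(\yobs)\le e^{H_\kappa}$. The Gibbs variational inequality then gives $\mbe_q[D]\le\kl(q\|\pi)+H_\kappa$. Jensen's inequality gives
\[
-\gamma(1+H_\kappa)\le\mbe_\pi[\xi_0]\le\log\mbe_\pi[e^{\xi_0}]
\le\gamma+\gamma\log\mbe_\pi[e^D]\le\gamma(1+H_\kappa).
\]
So the left side of \eqref{eq:kl} is at most $\gamma(2+2H_\kappa+\kl(q\|\pi))$. This proves \eqref{eq:kl}, because $n\ge2+2H_\kappa$ for large $C_0$.

Finally, $\hat q$ minimizes $\kl(q\|\hat\pi)$ over $\mathcal Q$. Hence $(1-\varepsilon)\kl(\hat q\|\pi)\le(1+\varepsilon)K+2\varepsilon$, and the last claim follows.
\end{proof}

The optimization itself requires no simulation. The same surrogate serves Gaussian densities truncated to $\Theta$, mixtures, and any other family.

\section{Incorporating rejection sampling}\label{sec:rej}

For sampling, the factor $\varepsilon^{-2}$ can be removed by correcting the surrogate with a rejection step. Suppose that we are given a function $\hat\ell$, two points $\theta^\circ,\theta\in\Theta$, and a sample size $m$. Following the Poisson construction of \cite{BPRF}, we define a \emph{coin}. Draw a Poisson number $L$ of mean one, and compute $L$ fresh copies $\hat\ell^{(1)},\dots,\hat\ell^{(L)}$ of $\hat\ell_m$. Let $W_i$ be the point of $[0,1]$ nearest to
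\[
\tfrac12+(\hat\ell-\hat\ell^{(i)})(\theta)-(\hat\ell-\hat\ell^{(i)})(\theta^\circ).
\]
Declare heads with probability $\prod_{i\le L}(1-W_i)$.

\begin{lemma}\label{lem:coin}
The coin always shows heads with probability at least $e^{-1}$. Assume \textup{(A1)} and \textup{(A2)}, and put $\Delta=(\hat\ell-\ell)(\theta)-(\hat\ell-\ell)(\theta^\circ)$. If $|\Delta|\le1/8$ and $s_m|\theta-\theta^\circ|\le1/16$, then the probability of heads is $\exp(-\frac12-\Delta+\zeta)$ with $|\zeta|\le\varepsilon/8$.
\end{lemma}

\begin{proof}
The probability of heads is $\exp(-\mbe[W_1])\ge e^{-1}$. Define $\Delta_1$ like $\Delta$, with $\hat\ell^{(1)}$ in place of $\hat\ell$. Then $W_1$ is the projection of $\frac12+\Delta-\Delta_1$ onto $[0,1]$. By Theorem~\ref{thm:sur}, $|\mbe[\Delta_1]|\le\eta$ and $|\Delta_1|\le Tn$. With probability at least $1-\eta$, we also have $|\Delta_1|\le1/16+\eta\le1/8$, and then the projection has no effect. Otherwise it moves the value by at most $|\Delta_1|$. Hence $|\mbe[W_1]-\frac12-\Delta|\le\eta+Tn\eta\le\varepsilon/8$.
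\end{proof}

\begin{algo}[posterior sampling]\label{alg:sample}\leavevmode
\begin{enumerate}
\item Run Algorithm~\ref{alg:adapt} with $\gamma=1/(4(n+1))$. Set $R=\{\theta\in\Theta:D_{\hat\ell}(\theta)\le n\}$.
\item Draw $\theta$ from $\hat\pi$ conditioned on $R$. Toss the coin with $\theta^\circ=\hat\theta$ and the returned $m$.
\item Output $\theta$ on heads. Otherwise return to step 2.
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:sample}
Let the model belong to $\MM(\kappa)$, and let $0<\varepsilon\le1/2$. The law of the output of Algorithm~\ref{alg:sample} is within total variation distance $\varepsilon$ of $\pi$. The expected number of calls is at most
\[
C\,T^2w^2\log^{d+12}(T/\varepsilon).
\]
Under the growth condition in \eqref{eq:regular}, this is at most $Cc_0^{-1}T\log^{d+12}(T/\varepsilon)$.
\end{theorem}

\begin{proof}
Given the outcome of step 1, the expected number of tosses is at most $e$. By Wald's identity, so is the expected number of fresh copies of $\hat\ell_m$. The cost therefore follows from Lemma~\ref{lem:adapt}.

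Now condition on an outcome of step 1 in $\mathcal G$. For $\theta\in R$, the stopping rule and \eqref{eq:cone} give
\[
s_m|\theta-\hat\theta|\le s_mw(\hat\ell)(1+n)\le\tfrac1{16},\qquad
|\Delta|\le\tfrac\gamma2(1+n)=\tfrac18 .
\]
By Lemma~\ref{lem:coin}, the density of the output is proportional to $\hat\pi1_Re^{-\Delta+\zeta}$, and hence to $\pi1_Re^{\zeta}$. Its distance from $\pi(\cdot|R)$ is at most $1-e^{-\varepsilon/4}\le\varepsilon/4$.

For $\theta\notin R$, \eqref{eq:cone} gives
\[
\ell(\theta)-\ell(\hat\theta)\le-D_{\hat\ell}(\theta)+\tfrac\gamma2\big(1+D_{\hat\ell}(\theta)\big)\le-n/2 .
\]
By \eqref{eq:volume}, $\pi(R^c)\le e^{H_\kappa-n/2}\le\varepsilon/4$ for large $C_0$. Adding $\mbp(\mathcal G^c)\le\varepsilon/4$ completes the proof.
\end{proof}

The factor $\log^d(T/\varepsilon)$ comes from the tensor grid. A Markov chain only compares two parameter values at a time, and for this it is enough to interpolate along a line.

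\begin{theorem}\label{thm:barker}
Assume \textup{(A1)} and \textup{(A2)}. Let $|\theta|\le1/2$ and $0<|\theta'-\theta|\le1/2$, let $r>0$ be known, and let $0<\varepsilon\le1/2$. One can generate a Bernoulli variable whose mean is within $\varepsilon$ of
\[
\frac{r\,p(\yobs|\theta')}{p(\yobs|\theta)+r\,p(\yobs|\theta')}
\]
using at most $C_\kappa(1+T^2|\theta'-\theta|^2)\log^{11}(T/\varepsilon)$ calls on average. The constant $C_\kappa$ depends only on $\kappa$.
\end{theorem}

\begin{proof}
Put $h=2|\theta'-\theta|$, and restrict the model to the points $\theta+u(\theta'-\theta)/h$ with $u\in[-1,1]$. The restricted model satisfies (A1) and (A2) with $d=1$ and the same $\kappa$. Take $m=\lceil(16Tn^3h)^2\rceil$ and compute $\hat\ell=\hat\ell_m$. By Theorem~\ref{thm:sur}, the hypotheses of Lemma~\ref{lem:coin} hold for the points $0$ and $h$ with probability at least $1-\eta$.

Set $B=r\exp(\hat\ell(h)-\hat\ell(0)+\frac12)$, and apply the two-coin method of \cite{GLR}. In each round, return $0$ with probability $1/(1+B)$. Otherwise toss the coin, return $1$ on heads, and start a new round on tails. If heads has probability $v$, the output has mean $Bv/(1+Bv)$. When Lemma~\ref{lem:coin} applies,
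\[
Bv=re^{\zeta}\,p(\yobs|\theta')/p(\yobs|\theta).
\]
The total error is thus at most $\varepsilon/8+\eta\le\varepsilon$. On average there are at most $e$ rounds, and each has expected cost at most $C_\kappa mn^5$.
\end{proof}

When $r$ is the ratio of the prior and proposal terms, the probability in Theorem~\ref{thm:barker} is Barker's acceptance probability for the exact posterior. A step of length $O(T^{-1/2})$ thus costs $T\,\mathrm{polylog}(T/\varepsilon)$ calls.

\section{Lower bounds}\label{sec:lower}

Fix any model $\mm\in\MM(\kappa)$. Let $\varphi$ be a real polynomial with $|\varphi|\le1/2$ on $U_\kappa$. Define a model $\mm_\varphi$ by attaching to each new state an independent Bernoulli variable of mean $e^{\varphi(\theta)}/2$, and by multiplying the weight by this variable. The log-likelihood becomes
\[
\ell_\varphi=\ell+T\varphi-T\log2 ,
\]
and $\mm_\varphi\in\MM(4\kappa)$. The model $\mm_0$ has the same likelihood as $\mm$, up to a constant factor. In particular it has the same posterior and the same width.

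For a given algorithm, let $\mbp_\varphi$ be the law of its output on $\mm_\varphi$. Let $\theta^{(1)},\theta^{(2)},\dots$ be the parameters of its calls, and let $N_0$ be its expected cost on $\mm_0$. In the proofs we may assume that $N_0<\infty$. We use the change of measure familiar from sequential analysis \cite{KCG,Wolf}. The divergence from the Bernoulli law of mean $1/2$ to that of mean $e^v/2$ is
\[
J(v)=-\tfrac12\log\big(1-(e^v-1)^2\big).
\]
We have $J(v)\le2v^2$ for $|v|\le1/2$, and $J(v)\sim v^2/2$ as $v\to0$. The chain rule and the data processing inequality give
\begin{equation}\label{eq:chain}
\kl(\mbp_0\|\mbp_\varphi)\le\mbe_0\Big[\sum_iJ\big(\varphi(\theta^{(i)})\big)\Big].
\end{equation}

\begin{theorem}\label{thm:lower}
Suppose that an algorithm samples the posterior with total variation error at most $1/10$ on every model in $\MM(4\kappa)$. Put $H=H_{4\kappa}+3=O(\log T)$, and let $\mm\in\MM(\kappa)$ satisfy $Tw\ge12H$. Then on $\mm_0$, for every $\theta^\circ\in\Theta$,
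\[
\mbe_0\Big[\sum_i|\theta^{(i)}-\theta^\circ|^2\Big]\ge\frac{T^2w^2}{50H^2}.
\]
In particular, $N_0\ge T^2w^2/(200H^2)$.
\end{theorem}

\begin{proof}
Let $\theta$ and $\theta'$ attain the maximum that defines $w$. Label them so that $\theta_j-\theta_j'=|\theta-\theta'|$ for some $j$. Put
\[
a=\frac{2H}{Tw}\le\frac16,\qquad
\varphi_\pm(\vartheta)=\pm a(\vartheta_j-\theta_j^\circ),\qquad
E=\Big\{\vartheta\in\Theta:\vartheta_j\le\frac{\theta_j+\theta_j'}2\Big\}.
\]
Then $|\varphi_\pm|\le1/2$ on $U_\kappa$. For $\vartheta\in E$,
\[
\ell_{\varphi_+}(\vartheta)-\ell_{\varphi_+}(\theta)
\le D(\theta)-\tfrac12Ta|\theta-\theta'|
=D(\theta)-H\big(1+D(\theta)+D(\theta')\big)\le-H .
\]
By \eqref{eq:volume}, the posterior of $\mm_{\varphi_+}$ gives $E$ mass at most $e^{-3}<1/10$. By symmetry, the posterior of $\mm_{\varphi_-}$ gives $E^c$ mass at most $1/10$. Hence $\mbp_{\varphi_+}(E)\le1/5$ and $\mbp_{\varphi_-}(E)\ge4/5$. One of these numbers differs from $\mbp_0(E)$ by at least $3/10$. Pinsker's inequality and \eqref{eq:chain} give
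\[
2(3/10)^2\le2a^2\,\mbe_0\Big[\sum_i|\theta^{(i)}-\theta^\circ|^2\Big].
\]
This proves the first claim. The second follows from $|\theta^{(i)}-\theta^\circ|\le2$.
\end{proof}

Theorem~\ref{thm:sample}, applied with $4\kappa$, therefore cannot be improved on $\mm_0$ by more than logarithmic factors. Taking $\theta^\circ=\theta^*$ shows that distant simulations are essential. If all calls lie within distance $O(w)$ of the mode, then order $T^2/\log^2T$ of them are needed.

\begin{theorem}\label{thm:exact}
Let $\mm\in\MM(\kappa)$, and consider an algorithm with one of the following guarantees on every model in $\MM(4\kappa)$.
\begin{enumerate}
\item[(a)] If its output has exactly the posterior law, then $N_0\ge T^2$.
\item[(b)] Let $\nu\in L^1(\Theta)$. If its output is unbiased for $\int\ell\nu\,\mrd\theta$ and has variance at most $\sigma^2\in(0,\infty)$, then $\sigma^2N_0\ge\frac12T^2\|\nu\|_1^2$.
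\item[(c)] Let $T\ge6$. If its output is within $1$ of $\log p(\yobs)$ with probability at least $3/4$, then $N_0\ge T^2/36$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\psi$ be a real polynomial with $|\psi|\le1$ on $\Theta$. For small $u>0$ the choice $\varphi=u\psi$ is allowed, and \eqref{eq:chain} gives
\begin{equation}\label{eq:local}
\kl(\mbp_0\|\mbp_\varphi)\le\big(\tfrac12+o(1)\big)N_0u^2\qquad(u\to0).
\end{equation}
Such polynomials approximate any measurable function bounded by one, in $L^1$ of any finite measure on $\Theta$.

For (a), choose a set $E$ with $\pi(E)=1/2$. Then
\[
\mbp_\varphi(E)-\mbp_0(E)=Tu\,\mbe_\pi[\psi(1_E-\tfrac12)]+O(u^2).
\]
Pinsker's inequality and \eqref{eq:local} give $N_0\ge4T^2\big(\mbe_\pi[\psi(1_E-\frac12)]\big)^2$. Let $\psi$ tend to $2\cdot1_E-1$.

For (b), the means of the output $G$ under $\mbp_\varphi$ and $\mbp_0$ differ by $\delta=Tu\int\psi\nu\,\mrd\theta$. Let $\bar G$ be their midpoint. Let $f_\varphi$ and $f_0$ be densities of the two laws with respect to a common measure, so that $\delta=\int(G-\bar G)(f_\varphi-f_0)$. By the Cauchy--Schwarz inequality,
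\[
\delta^2\le\int\big(\sqrt{f_\varphi}-\sqrt{f_0}\big)^2\cdot2\int(G-\bar G)^2(f_\varphi+f_0)
\le\kl(\mbp_0\|\mbp_\varphi)\,(4\sigma^2+\delta^2).
\]
Letting $u\to0$ gives $T^2(\int\psi\nu\,\mrd\theta)^2\le2\sigma^2N_0$. Let $\psi$ tend to the sign of $\nu$.

For (c), take the constant $\varphi=3/T$. It increases $\log p(\yobs)$ by $3$, so $\mbp_0$ and $\mbp_\varphi$ are at total variation distance at least $1/2$. Pinsker's inequality and \eqref{eq:chain} give $1/2\le18N_0/T^2$.
\end{proof}

Part (b) applies to unbiased VB gradients. Let $q_\lambda$ be a smooth density supported in the interior of $\Theta$, with a fixed shape and scale $T^{-1/2}$, and let $\lambda$ be one coordinate of its location. The intractable part of the ELBO derivative is $\int\ell\nu\,\mrd\theta$ with $\nu=\partial_\lambda q_\lambda$, and $\|\nu\|_1$ is of order $\sqrt T$. In a regular model, a displacement of order $T^{-1/2}$ changes this derivative by $O(\sqrt T)$. By part (b), an unbiased estimator needs order $T^2$ calls to reach a standard deviation of that size.

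In contrast, integration by parts and Theorem~\ref{thm:sur} show that $\int\hat\ell_m\nu\,\mrd\theta$ has error at most $s_m+\eta\|\nu\|_1$ with probability at least $1-\eta$. This error is $O(\sqrt T)$ already for $m=Tn^6$. Part (b) covers score function estimators of the kind used in \cite{HXW}. It does not cover re-parameterization estimators, which differentiate the simulator.

\section{Examples}\label{sec:ex}

The growth condition in \eqref{eq:regular} follows from familiar assumptions. Consider a sequence of models in $\MM(\kappa)$ with $T\to\infty$. Suppose that $\ell/T$ converges pointwise to a function with a unique maximizer, which is interior and has a nonsingular Hessian. By (A2) and Vitali's theorem, the convergence holds in $C^2(\Theta)$. For large $T$, the function $\ell/T$ is then uniformly strongly concave near the maximizer and has a fixed deficit elsewhere. So the models are regular.

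\subsection{Approximate Bayesian computation}

Consider a hidden Markov model with finitely many hidden states and observation symbols. Suppose that its transition and emission probabilities are positive on $\Theta$ and holomorphic near $\Theta$. Let the simulator return the new hidden state and a simulated observation. Let $g_t$ be the indicator that this observation equals $y_t^*$. Then (A1) holds, and Lemma~\ref{lem:analytic} gives (A2), with $\kappa$ independent of $T$ and of the data. Indicator kernels, which the analysis in \cite{HXW} excludes, are therefore allowed here.

\subsection{Generalized linear mixed models}

In the logistic random intercept model studied in \cite{HXW,TNK}, the index $t$ labels individuals. The kernel $M_t^\theta(x,\cdot)$ is a centered normal law that does not depend on $x$, and $g_t^\theta$ is a product of four logistic probabilities. Suppose that the covariates are bounded. Restrict the regression coefficients and the log-variance to a box, rescaled to $\Theta$. Then (A1) holds. The logistic function is holomorphic and bounded on the strip $|\mathrm{Im}\,z|\le\pi/2$. For log-variances in a small complex neighborhood of the box, the normal densities have a common integrable bound. So Lemma~\ref{lem:analytic} gives (A2), again with $\kappa$ independent of $T$.

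\section{Concluding remarks}\label{sec:con}

For the models of Definition~\ref{def:class}, the number of simulator calls needed for posterior sampling is $T^2w^2$ up to logarithmic factors, in the worst case over simulators with a given likelihood. The same number suffices for VB at a fixed accuracy. The cost is nearly linear in $T$ for regular models, and nearly quadratic when two distant parameter values fit the data about equally well. Reaching the linear regime requires both simulation far from the posterior and a small nonzero error.

These results concern the growth of the cost with $T$. The logarithmic powers are large and have not been optimized, and we have made no numerical comparison. The mixing condition must hold on all of $\Theta$, and it excludes latent Gaussian autoregressions. The lower bounds apply only to algorithms that access the model through simulator calls. Weaker mixing conditions and finite smoothness in $\theta$ are not treated here.

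\end{document}
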